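# Arbitrary Priors over a VC Class Are Learnable from a Few Examples per Task

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a prior from many small learning tasks. In each task a classifier is drawn from an unknown distribution over a class of VC dimension $d$, and we observe its labels on $m$ random points. Previous work [20, 21] showed that $m=d$ suffices if the prior lies in a known totally bounded family, and gave rates for priors with smooth densities. We remove all assumptions on the prior. From $T$ tasks with $d$ examples each, our estimator attains Wasserstein error $T^{-1/(3d)+o(1)}$ for every class, every prior and every unknown input distribution. We show that this exponent is optimal in the worst case for every fixed $m\ge d$. For a known input distribution with bounded disagreement coefficient, we determine the whole trade-off: the optimal error is $m^{-2/3}T^{-1/(3d)}+T^{-1/\max(d,2)}$ up to a factor $T^{o(1)}$. Our main tool is a stable Sauer–Shelah lemma. It states that on $k$ points, the $d$-wise marginals determine a distribution over the class with condition number $k^{d+o(1)}$.

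## 1 Introduction

Many learning systems meet a large number of related tasks and receive very few labels for each. A survey, for instance, may ask a million people five questions each. No individual task can be solved from such data. We can still hope to learn the distribution of tasks, which then serves as a prior for future ones [2].

Yang, Hanneke and Carbonell [20] studied this problem for binary classifiers from a class of VC dimension $d$. They showed that $d$ examples per task identify the prior, and that fewer may not. Their estimator is consistent when the prior belongs to a known family that is totally bounded in total variation. In [21] they bounded the rate of convergence for priors with a Hölder density with respect to a given reference measure. They also asked how much more examples per task can help.

These assumptions require substantial knowledge of the population. They do not cover, for example, the family of all mixtures of two unknown thresholds. Some assumption is unavoidable in total variation, even if the classifiers are observed exactly. The Wasserstein distance has no such obstruction, and it is enough for transfer: two priors at distance $\epsilon$ generate $k$-example tasks whose laws are within $k\epsilon$ in total variation. To our knowledge, the number of tasks needed to learn an arbitrary prior in this distance was not known.

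### 1.1 Our Contributions

We treat $d$ as fixed. Our results are as follows.

1. Every prior over every class of VC dimension $d$ can be learned to Wasserstein error $\epsilon$ from $\epsilon^{-3d-o(1)}$ tasks with $d$ examples each (Theorem 4.7). The input distribution is arbitrary and unknown. The same holds for bounded real-valued classes of pseudo-dimension $d$.
2. With $m$ examples per task, the error improves by a factor $m^{-2/3}$ until it reaches the rate for directly observed classifiers (Theorem 4.8). This result assumes a known input distribution and a bounded disagreement coefficient.
3. Both rates are optimal up to a factor $T^{o(1)}$ (Theorem 5.2). For $d\ge2$ and bounded $m$, the number of tasks needed is thus the cube of the $\epsilon^{-d}$ needed under direct observation.
4. We prove a stable Sauer–Shelah lemma with the optimal exponent (Theorem 4.2). It also yields inclusion–exclusion formulas of polynomial weight for set systems whose Venn diagram has bounded VC dimension.

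The main difficulty is to control how errors in $d$-point marginals propagate to $k$-point marginals. Eliminating points one at a time by the identity of [20] loses a constant factor per point. We instead delete a well-chosen point and charge the loss to edges of the one-inclusion graph. This gives the exponent $2d$. A concave potential that retains access to deleted points then brings the exponent down to $d+o(1)$.

### 1.2 Related Work

**Prior estimation.** The closest works are [20, 21]. We use their model, and their observation that an unrealized labeling expresses a long pattern through shorter ones. The proof of [21, Theorem 1] also asserts a polynomial stability bound. Its estimate for a single pattern does not hold for $d\ge3$ (Remark 4.3), so we do not rely on it. Aliakbarpour et al. [1] also use very few examples per task, with the different goal of learning a shared representation.

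**Populations of parameters.** For thresholds and $m=1$, our model is the current status model, with its classical cube-root rate [8]. Gautier and Kitamura [6] estimate smooth distributions of linear classifiers under regularity conditions on the inputs. Tian, Kong and Valiant [16] learn a population of coins in Wasserstein distance from a few tosses each.

**Stability of low-order moments.** Polynomials of degree $d$ span all functions on a finite class of VC dimension $d$ [9, 15], but this gives no useful bound on their coefficients. For general sparse distributions, quasi-polynomial stability bounds arise in population recovery [14, 19]. Our use of short conjunctions to isolate heavy atoms is related to the partial identification of [19]. Chen and Moitra [5] prove robust identifiability from low-order moments for mixtures of product distributions.

**One-inclusion graphs.** We use the density bound of Haussler, Littlestone and Warmuth [12]. Combining it with the deletion of a random point goes back to that work and to Haussler's packing theorem [11].

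## 2 Preliminaries

**Definition 2.1 (Prior Estimation).** Let $\mathcal C$ be a known class of functions $\mathcal X\to\{0,1\}$ of VC dimension at most $d$, where $d\ge1$. Let $D$ be a distribution on $\mathcal X$ and $\pi$ a distribution on $\mathcal C$. A *task with $m$ examples* draws $h\sim\pi$ and independent points $X_1,\dots,X_m\sim D$, and reveals $(X_i,h(X_i))_{i\le m}$. Given $T$ independent tasks, an estimator outputs a distribution $\hat\pi$ on $\mathcal C$. Its loss is
$$W(\hat\pi,\pi)=\inf \mathbb E\,\rho(h,h'),\qquad \rho(h,h')=D(h\ne h'),$$
where the infimum is over couplings of $\hat\pi$ and $\pi$.

We adopt the usual measurability conventions of VC theory.

**Notation.** Constants $C_d,c_d,C_{d,\gamma}$ depend only on their subscripts and may change from line to line. We write $\mu[f]$ for the mean of $f$ under $\mu$.

Let $H\subseteq\{0,1\}^k$. A *conjunction* $A$ is specified by $S\subseteq[k]$ and $y\in\{0,1\}^S$. We identify it with the set $\{h\in H:h|_S=y\}$, and call $|A|:=|S|$ its *length*. The *cells* of $R\subseteq[k]$ are the nonempty conjunctions with index set $R$. Two cells of $R$ are *adjacent* if their patterns differ in exactly one coordinate. For a seminorm on $\mathbb R^H$ and $B\subseteq H$, we abbreviate $\|B\|=\|\mathbf 1_B\|$.

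A *polynomial* always means $q(x)=\sum_{|S|\le d}q_Sx^S$, where $x^S=\prod_{i\in S}x_i$. We put $\|q\|_1=\sum_S|q_S|$.

**Known results.** We use the following facts about classes of VC dimension at most $d$.

* **(F1)** On $n\ge2$ points there are at most $(n+1)^d$ labelings. If $\rho_n$ is the normalized Hamming distance on $n$ independent points from $D$, then $\mathbb E\sup_{h,h'}|\rho-\rho_n|\le C_d\sqrt{\ln n/n}$ [18].
* **(F2)** A class $V\subseteq\{0,1\}^k$ contains at most $d|V|$ pairs at Hamming distance one [12].
* **(F3)** For $r\le 1$, every $r$-separated subset of $(\mathcal C,\rho)$ has at most $C_dr^{-d}$ elements [11].
* **(F4)** If $n\ge 8/r$, the probability that some two concepts with $\rho(h,h')>r$ agree on $n$ independent points is at most $2(2n+1)^{2d}2^{-rn/2}$ [3].

## 3 Learning from Low-Degree Moments

### 3.1 Overview of Our Approach

Suppose first that $\mathcal X$ has $k$ points and each task reveals a random set of $d$ of them. A given set appears in about $T/k^d$ tasks, so its marginal can be estimated with error $\sqrt{k^d/T}$. If passing from marginals to the prior amplifies errors by $k^d$, then $T\approx k^{3d}$ tasks suffice. In general about $k=1/\epsilon$ random points locate a concept to within $\epsilon$, which suggests $T\approx\epsilon^{-3d}$.

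There are two obstacles. We must prove the amplification bound for every class. Also, on a continuous domain no point is seen twice, so individual marginals cannot be estimated directly. We therefore average over random sets of $k$ points. This produces low-degree polynomials that form an approximate partition of unity at scale about $1/k$. We match their means at several scales.

> **Algorithm 1: Multiscale Moment Matching**
>
> **Input:** $T$ tasks with $d$ examples each, and $\gamma\in(0,1)$.
>
> 1. Shuffle the $n=dT$ input points uniformly into a sequence $Z$. Let $H\subseteq\{0,1\}^n$ be the set of labelings of $Z$ by $\mathcal C$.
> 2. Set $L=\lceil1/\gamma\rceil$, $b=\lfloor T^{1/(3dL)}\rfloor$, $k_l=b^l$ and $\beta_l=k_{l-1}/k_L$. If $b<2$, return any distribution.
> 3. For $l=1,\dots,L$, take polynomials $(g_{l,j})_{j\in H}$ from Lemma 4.5 with parameters $(k_l,\beta_l)$, chosen as a function of $H$ alone.
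> 4. Compute the estimates $\hat g_{l,j}$ by (1), and find a distribution $\hat\mu$ on $H$ that minimizes (2).
> 5. Replace each labeling by a concept that realizes it, and return the resulting distribution $\hat\pi$.

### 3.2 Estimation of Moments

Condition on $Z$. Let $I_t\subseteq[n]$ be the positions of the points of task $t$, and let $h_t\in H$ be the labeling of $Z$ by its concept. The points are i.i.d., so the shuffle is independent of $Z$. Hence $(I_1,\dots,I_T)$ is a uniformly random ordered partition of $[n]$ into sets of size $d$. The $h_t$ are independent of this partition and are i.i.d. from the image $\pi_Z$ of $\pi$.

For a polynomial $q$ in $n$ variables, define
$$\hat q=\frac1T\sum_{t=1}^T\sum_{S\subseteq I_t}\frac{\binom n{|S|}}{\binom d{|S|}}\,q_S\,h_t^S,\qquad \|q\|_*^2=\sum_S\binom n{|S|}q_S^2. \tag{1}$$
The estimate $\hat q$ uses only observed labels.

**Lemma 3.1.** *For $T\ge2$, conditionally on $Z$, we have $\mathbb E\hat q=\pi_Z[q]$ and $\operatorname{Var}\hat q\le2^{d+1}\|q\|_*^2/T$.*

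### 3.3 Fitting a Prior to the Moments

We choose $\hat\mu$ to minimize
$$F(\mu)=\sum_{l=1}^L\frac1{k_{l-1}}\sum_{j\in H}\bigl|\mu[g_{l,j}]-\hat g_{l,j}\bigr|. \tag{2}$$
Fine scales receive less weight, since an error there moves mass only a short distance. Given the list $H$, step 3 is a convex feasibility problem and step 4 is a linear program. Both have size $n^{O(d)}$.

## 4 Main Theoretical Results

We begin with a finite class $H\subseteq\{0,1\}^k$ of VC dimension at most $d$. Deleting a coordinate merges some pairs of adjacent cells. The first lemma bounds the cumulative effect of these merges.

**Lemma 4.1 (Deletion).** *Let $\lambda\in[1,2]$. Let $w\ge0$ be a function on subsets of $H$ such that*
$$w(a)+w(a')-w(a\cup a')\le\lambda\min\{w(a),w(a')\} \tag{3}$$
*for all adjacent cells $a,a'$. Let $\Phi(R)$ be the sum of $w$ over the cells of $R$. Then every nonempty $R\subseteq[k]$ has a subset $R_0$ with $|R_0|\le2d$ and $\Phi(R)\le(e|R|)^{\lambda d}\,\Phi(R_0)$.*

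Every seminorm satisfies (3) with $\lambda=2$, and equality occurs when two adjacent cells cancel. To do better, we use
$$w(B)=\Bigl(\max_A\,(1-\eta)^{|A|}\,\|B\cap A\|\Bigr)^p,$$
with $\eta$ small and $p$ slightly below one. If two cells of comparable weight merge, the maximum can separate them again at the price $1-\eta$. If their weights are very different, concavity makes the damage to the heavier cell small compared with the weight of the lighter one. So (3) holds with $\lambda$ close to one, and we obtain the following theorem.

**Theorem 4.2 (Stable Sauer–Shelah Lemma).** *Let $H\subseteq\{0,1\}^k$ have VC dimension at most $d$, and let $\gamma\in(0,1)$. For every seminorm on $\mathbb R^H$,*
$$\sum_{h\in H}\|\{h\}\|\le C_{d,\gamma}\,k^{d+\gamma}\max_{|A|\le d}\|A\|.$$
*In particular, any two distributions on $H$ satisfy $\|\mu-\mu'\|_1\le C_{d,\gamma}k^{d+\gamma}\max_{|A|\le d}|\mu(A)-\mu'(A)|$.*

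**Remark 4.3 (Optimality).** Let $H$ consist of the vectors with at most $d$ ones. The monomials of degree at most $d$ form a basis of $\mathbb R^H$. So there is a signed measure $\nu$ with $\nu[1]=0$ and $\nu[x^S]=(-1)^{|S|}$ for $1\le|S|\le d$. It is a multiple of a difference of two priors, and $|\nu(A)|\le2^d$ whenever $|A|\le d$. Expanding $\prod_i(1-x_i)$ gives $\nu(\{0\})=\sum_{s=1}^d\binom ks$. Thus the exponent $d$ cannot be lowered. For $d\ge3$ and large $k$, this also exceeds the amplification $(k-d)^2d$ asserted for a single pattern in the proof of [21, Theorem 1].

Applying the theorem to a coefficient norm gives interpolating polynomials of small total weight.

**Corollary 4.4.** *There are polynomials $(q_h)_{h\in H}$ with $q_h=\mathbf 1_{\{h\}}$ on $H$ and $\sum_h\|q_h\|_1\le C_{d,\gamma}k^{d+\gamma}$.*

These three statements are proved in Appendix A. We now return to the class $H\subseteq\{0,1\}^n$ of Algorithm 1. Let $\rho_n$ be the normalized Hamming distance, let $W_n$ be the corresponding Wasserstein distance, and put $\Lambda=(2d+2)\ln(n+1)$.

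**Lemma 4.5 (Low-Degree Partition of Unity).** *For every integer $1\le k\le n$ and every $1/n\le\beta\le1/2$, there are polynomials $(g_j)_{j\in H}$ such that, for all $h,h'\in H$:*

* *(a) $g_j(h)\ge0$, and $g_j(h)=0$ if $\rho_n(h,j)>\Lambda/k$;*
* *(b) $1-\beta\le\sum_jg_j(h)\le1$;*
* *(c) $\sum_j|g_j(h)-g_j(h')|\le2k\,\rho_n(h,h')$;*
* *(d) $\sum_j\|g_j\|_*\le C_{d,\gamma}\,k^{3d/2+\gamma}\beta^{-1/2}$.*

Property (d) controls the sampling error. The other three properties convert matching moments into closeness of priors.

**Lemma 4.6 (Wasserstein Distance from Moments).** *Let $k_0=1$. For $l=1,\dots,L$, let $(g_{l,j})_j$ be given by Lemma 4.5 with parameters $(k_l,\beta_l)$. Then all distributions $\mu,\mu'$ on $H$ satisfy*
$$W_n(\mu,\mu')\le(17\Lambda)^L\Bigl(\frac2{k_L}+\sum_{l=1}^L\frac{2\beta_l+\sum_j|\mu[g_{l,j}]-\mu'[g_{l,j}]|}{k_{l-1}}\Bigr).$$

Together with Lemma 3.1, these lemmas give our main result. The proofs are in Appendix B.

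**Theorem 4.7 (Learning an Arbitrary Prior).** *Let $\mathcal C$ have VC dimension at most $d$, and let $\gamma\in(0,1)$. For all $D$, $\pi$ and $T\ge1$, Algorithm 1 satisfies*
$$\mathbb E\,W(\hat\pi,\pi)\le C_{d,\gamma}\,T^{-1/(3d)+\gamma}.$$

### 4.1 Improved Rates with More Examples per Task

Let $B(h,r)$ be the closed $\rho$-ball in $\mathcal C$. Let $\mathrm{DIS}(B)$ be the set of points on which some two members of $B$ disagree. The disagreement coefficient [10] is
$$\theta=\max\Bigl\{1,\ \sup_{h\in\mathcal C,\,r>0}D(\mathrm{DIS}(B(h,r)))/r\Bigr\}.$$
It is bounded in terms of $d$ for the class of Section 5, and for homogeneous halfspaces under the uniform distribution on the sphere [10].

We use half of the examples of a task to place its concept in a small ball, and we run Algorithm 1 inside each ball. Define
$$r_d(m,T)=m^{-2/3}\,T^{-1/(3d)}+T^{-1/\max(d,2)}.$$

**Theorem 4.8.** *Suppose $D$ is known. For all $m\ge d$, $T\ge1$ and $\gamma\in(0,1)$, there is an estimator such that $\mathbb E\,W(\hat\pi,\pi)\le C_{d,\gamma}\,\theta\,T^\gamma\,r_d(m,T)$ for every $\pi$.*

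See Appendix C for the proof.

### 4.2 Real-Valued Classes and Inclusion–Exclusion

**Corollary 4.9.** *Theorem 4.7 also holds for classes of functions $\mathcal X\to[0,1]$ of pseudo-dimension at most $d$, with $\rho$ the $L_1(D)$ distance.*

Indeed, attach an independent uniform $s\in[0,1]$ to each example and replace its label by $\mathbf 1\{s\le f(x)\}$. The resulting binary class has VC dimension at most $d$, and its disagreement distance is the $L_1(D)$ distance.

**Corollary 4.10.** *Let $F_1,\dots,F_k$ be sets that do not cover their ground set. Suppose no $d+1$ of them have all $2^{d+1}$ Venn regions nonempty. Then there are reals $\alpha_S$ with*
$$\mathbf 1_{\bigcup_iF_i}=\sum_{1\le|S|\le d}\alpha_S\,\mathbf 1_{\bigcap_{i\in S}F_i},\qquad\sum_S|\alpha_S|\le C_{d,\gamma}k^{d+\gamma}.$$

To see this, let $H$ be the set of membership vectors and sum the polynomials $q_h$ of Corollary 4.4 over $h\ne0$. The constant term vanishes because $0\in H$. For arbitrary set systems, Goaoc et al. [7] give formulas of quasi-polynomial size. Their coefficients are $\pm1$, whereas ours are real.

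## 5 Lower Bound

The hard class is a product of $d$ thresholds. Let $D$ be uniform on $\mathcal X=[d]\times[0,1]$, and put
$$h_u(i,x)=\mathbf 1\{x\le u_i\},\qquad u\in[0,1]^d.$$
This class has VC dimension $d$, and $\rho(h_u,h_v)=\|u-v\|_1/d$. In a ball of radius $r$, each threshold moves by at most $dr$, so $\theta\le2d$.

Fix an integer $k\ge1$. For $s\in[k]$, let $\psi_s$ equal $1$ on the left half of $[(s-1)/k,s/k)$, $-1$ on the right half, and $0$ elsewhere. For $z\in[k]^d$, put $\psi_z(u)=\prod_i\psi_{z_i}(u_i)$. For $\sigma\in\{\pm1\}^{[k]^d}$, let $\pi_\sigma$ be the prior under which $u$ has density
$$1+\tfrac12\sum_z\sigma_z\psi_z.$$
A task carries information about $\sigma_z$ only if each of the $d$ lines has an example in the corresponding interval. In particular, nothing can be learned about $\sigma$ when $m<d$.

Let $\chi_z$ be the largest KL divergence between the laws of one task under two sign vectors that differ only at $z$.

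**Lemma 5.1.** *We have*
$$k^{-d}\sum_z\chi_z\le2\min\Bigl\{\Bigl(\frac{4m^2\ln(ek)}{k^3}\Bigr)^d,\ k^{-d}\Bigr\}.$$

Assouad's method (see [17]) then gives the following theorem, proved in Appendix D.

**Theorem 5.2 (Lower Bound).** *For this class and input distribution, all $m,T\ge1$, and every estimator,*
$$\sup_\pi\mathbb E\,W(\hat\pi,\pi)\ge c_d\,(\ln(eT))^{-1/3}\,r_d(m,T).$$

## 6 Conclusion

We showed that an arbitrary prior over a class of VC dimension $d$ can be learned from $d$ examples per task, and that the optimal worst-case exponent is $1/(3d)$. We also determined the value of additional examples when the disagreement coefficient is bounded. We do not know whether the factor $\theta$ can be removed from Theorem 4.8 when $m$ grows polynomially with $T$. It also remains open whether $k^\gamma$ in Theorem 4.2 can be replaced by a constant.

## Appendix A. Proof of the Stable Sauer–Shelah Lemma

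### A.1 Proof of Lemma 4.1

The cells of $R$ correspond to the elements of $H|_R$. Every subset of $H|_R$ has VC dimension at most $d$. Apply (F2) to the cells with $w(a)>s$ and integrate over $s\ge0$. This gives
$$\sum_{\{a,a'\}\text{ adjacent}}\min\{w(a),w(a')\}\le d\,\Phi(R).$$
Each cell of $R\setminus\{i\}$ is either a cell of $R$ or the union of two cells of $R$ that differ exactly at $i$. Therefore (3) implies
$$\sum_{i\in R}\bigl(\Phi(R)-\Phi(R\setminus\{i\})\bigr)\le\lambda d\,\Phi(R).$$
If $r=|R|>2d$, it follows that some $i\in R$ satisfies
$$\Phi(R)\le\Bigl(1+\frac{\lambda d}{r-\lambda d}\Bigr)\Phi(R\setminus\{i\})\le\exp\Bigl(\frac{\lambda d}{r-2d}\Bigr)\Phi(R\setminus\{i\}).$$
Repeat until at most $2d$ coordinates remain, and use $\sum_{s=1}^{|R|}1/s\le1+\ln|R|$. ∎

### A.2 Proof of Theorem 4.2

Let $\Delta=\max_{|A|\le d}\|A\|$.

**Step 1: Short conjunctions.** We use the identity of [20, 21]. Let $A$ have index set $S$ of size $r>d$. Some pattern on $S$ is not realized by $H$. Flipping one coordinate at a time gives conjunctions $A=A_0,A_1,\dots,A_s=\emptyset$ on $S$, with $s\le r$. Then
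$$\mathbf 1_A=\sum_{i=1}^s(-1)^{i-1}\mathbf 1_{A_{i-1}\cup A_i}, \tag{4}$$
and each $A_{i-1}\cup A_i$ is a conjunction of length $r-1$. By induction, $\|A\|\le(2d)!\,\Delta$ whenever $|A|\le2d$.

**Step 2: A crude polynomial bound.** For disjoint $a,a'$ we have $\|a\cup a'\|\ge\bigl|\|a\|-\|a'\|\bigr|$. So $w=\|\cdot\|$ satisfies (3) with $\lambda=2$. Apply Lemma 4.1 to the index set of a conjunction $A$ of positive length. The set $R_0$ has at most $4^d$ cells, and Step 1 bounds each of them. Hence every conjunction satisfies
$$\|A\|\le C_d(1+|A|)^{2d}\Delta. \tag{5}$$

**Step 3: The potential.** Put $\xi=\gamma/(4d)$, $p=1-\xi$ and $\eta=\xi^{1/\xi}$. For $B\subseteq H$, define
$$M(B)=\max_A(1-\eta)^{|A|}\|B\cap A\|,$$
where $A$ ranges over all conjunctions on $[k]$, including the one of length zero. We claim that $w=M^p$ satisfies (3) with $\lambda=1+\xi$.

Let $a,a'$ be adjacent cells that differ at $i$, with $M(a)\ge M(a')$. We may assume $M(a)>0$. Put $u=M(a')/M(a)$, and let $A$ attain the maximum for $a$. We bound $M(a\cup a')$ in two ways.

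* Add to $A$ the requirement that coordinate $i$ takes its value in $a$. This is consistent because $a\cap A\ne\emptyset$. The new conjunction has length at most $|A|+1$ and meets $a\cup a'$ in exactly $a\cap A$. So $M(a\cup a')\ge(1-\eta)M(a)$.
* Use $A$ itself and the triangle inequality. This gives $M(a\cup a')\ge M(a)-M(a')=(1-u)M(a)$.

Now $(1-t)^p\ge1-t$ on $[0,1]$, and $\min\{\eta,u\}\le\eta^{1-p}u^p=\xi u^p$. Therefore
$$M(a\cup a')^p\ge(1-\min\{\eta,u\})\,M(a)^p\ge M(a)^p-\xi M(a')^p,$$
which proves the claim.

**Step 4: Conclusion.** Apply Lemma 4.1 with $w=M^p$ and $R=[k]$. If $a$ is a cell of $R_0$, then $a\cap A$ is empty or is a conjunction of length at most $2d+|A|$. By (5),
$$M(a)\le C_d\Delta\max_{s\ge0}e^{-\eta s}(1+2d+s)^{2d}\le C_d\,\eta^{-2d}\Delta.$$
The cells of $[k]$ are the singletons, and $M(\{h\})\ge\|\{h\}\|$. Since $p\le1$,
$$\sum_h\|\{h\}\|\le\Phi([k])^{1/p}\le\bigl(4^d(ek)^{(1+\xi)d}\bigr)^{1/p}C_d\,\eta^{-2d}\Delta.$$
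Finally, $(1+\xi)d/p\le(1+4\xi)d=d+\gamma$. The statement about distributions is the case $\|f\|=|\mu[f]-\mu'[f]|$. ∎

### A.3 Proof of Corollary 4.4

By repeated use of (4), every $f\in\mathbb R^H$ agrees on $H$ with a polynomial of degree at most $d$. Thus $\|f\|=\min\{\|q\|_1:q=f\text{ on }H\}$ is a norm. A conjunction of length at most $d$ is a product of at most $d$ factors $x_i$ or $1-x_i$, so its norm is at most $2^d$. Apply Theorem 4.2. ∎

## Appendix B. Proof of Main Theorem 4.7

### B.1 Proof of Lemma 3.1

Let $\varphi(I_t,h_t)$ be the inner sum in (1). Since $\mathbb P(S\subseteq I_t)=\binom d{|S|}/\binom n{|S|}$, the estimate is unbiased. The inner sum has $2^d$ terms, so Cauchy–Schwarz gives
$$\mathbb E\varphi^2\le2^d\sum_S\frac{q_S^2}{\mathbb P(S\subseteq I_t)}\le2^d\|q\|_*^2.$$

Let $\bar\varphi(I)=\pi_Z[\varphi(I,\cdot)]$. For $s\ne t$, the covariance of the terms of tasks $s$ and $t$ equals $\operatorname{Cov}(\bar\varphi(I_s),\bar\varphi(I_t))$. The pair $(I_s,I_t)$ is a uniform directed edge of the Kneser graph on $d$-subsets of $[n]$. That graph has eigenvalues $(-1)^i\binom{n-d-i}{d-i}$ for $0\le i\le d$ [13]. So its normalized adjacency operator has norm at most $d/(n-d)=1/(T-1)$ on functions of mean zero. Each covariance is thus at most $\mathbb E\varphi^2/(T-1)$, and $\operatorname{Var}\hat q\le2\,\mathbb E\varphi^2/T$. ∎

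### B.2 Proof of Lemma 4.5

Let $\kappa=C_{d,\gamma}k^{d+\gamma}$ be the bound in Corollary 4.4. Let $\mathcal G$ be the set of families $(g_j)_{j\in H}$ that satisfy (a), (c), the upper bound in (b), and
$$\sum_j\|g_j\|_*\le\kappa\sqrt{2k^d/\beta}. \tag{6}$$
This is a compact convex set of coefficient vectors. We will show that for every distribution $\mu$ with full support on $H$, some member of $\mathcal G$ has $\mu[\sum_jg_j]\ge1-\beta$. By continuity the same then holds for every $\mu$. The minimax theorem gives a single member with $\sum_jg_j(h)\ge1-\beta$ for all $h$, which proves the lemma.

Fix such a $\mu$, and let $R$ be a uniform $k$-subset of $[n]$. Corollary 4.4, applied to $H|_R$, gives a polynomial $q_{R,a}$ for each cell $a$ of $R$. It uses only the variables in $R$ and equals $\mathbf 1_a$ on $H$, and $\sum_a\|q_{R,a}\|_1\le\kappa$. For $j$ in the cell $a$, put
$$p_{R,j}=\frac{\mu(j)}{\mu(a)}\,q_{R,a}.$$
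For every $R$ we have
$$p_{R,j}\ge0\ \text{ and }\ \sum_jp_{R,j}=1\ \text{ on }H,\qquad\mu[p_{R,j}]=\mu(j),\qquad\sum_j\|p_{R,j}\|_1\le\kappa.$$

Let $s_j=\mathbb E_R\|p_{R,j}\|_1$, so that $\sum_js_j\le\kappa$. Let $E_j$ be the event that every cell of $R$ has diameter at most $\Lambda/k$ and that $\|p_{R,j}\|_1\le2s_j/\beta$. Two labelings at distance more than $\Lambda/k$ agree on $R$ with probability at most $e^{-\Lambda}$. By (F1), a union bound and Markov's inequality,
$$\mathbb P(E_j^c)\le(n+1)^{2d}e^{-\Lambda}+\beta/2\le\beta.$$

Define $g_j=\mathbb E_R[\mathbf 1_{E_j}\,p_{R,j}]$. Property (a) and the upper bound in (b) are immediate, and
$$\mu\Bigl[\sum_jg_j\Bigr]=\sum_j\mu(j)\,\mathbb P(E_j)\ge1-\beta.$$
The sum $\sum_j|p_{R,j}(h)-p_{R,j}(h')|$ is at most $2$. It vanishes unless $h$ and $h'$ differ on $R$, which has probability at most $k\rho_n(h,h')$. This proves (c).

For (6), note that the coefficient $(p_{R,j})_S$ vanishes unless $S\subseteq R$. This event has probability $\binom k{|S|}/\binom n{|S|}$. By Cauchy–Schwarz,
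$$\|g_j\|_*^2\le\sum_S\binom k{|S|}\,\mathbb E\bigl[\mathbf 1_{E_j}(p_{R,j})_S^2\bigr]\le k^d\,\mathbb E\bigl[\mathbf 1_{E_j}\|p_{R,j}\|_1^2\bigr]\le\frac{2k^ds_j^2}\beta.$$
Taking square roots and summing over $j$ gives (6). ∎

### B.3 Proof of Lemma 4.6

**One scale.** Fix $l$ and put $r=\Lambda/k_l$. On $H$, define
$$\bar g_j=g_{l,j}\Big/\sum_ig_{l,i},\qquad (Q_lf)(h)=\sum_j\bar g_j(h)f(j).$$
Let $f$ be $1$-Lipschitz for $\rho_n$. By (a), $\|f-Q_lf\|_\infty\le r$.

We next show that $Q_lf$ is $16\Lambda$-Lipschitz. Write $\delta=\rho_n(h,h')$. If $\delta\ge r$, then $|Q_lf(h)-Q_lf(h')|\le\delta+2r\le3\delta$. Suppose $\delta<r$. Nonzero vectors satisfy
$$\Bigl\|\frac v{\|v\|_1}-\frac{v'}{\|v'\|_1}\Bigr\|_1\le\frac{2\|v-v'\|_1}{\|v\|_1}.$$
So (b) and (c) give $\sum_j|\bar g_j(h)-\bar g_j(h')|\le8k_l\delta$. Only indices $j$ within $2r$ of $h$ contribute to this sum. Hence
$$|Q_lf(h)-Q_lf(h')|=\Bigl|\sum_j\bigl(\bar g_j(h)-\bar g_j(h')\bigr)\bigl(f(j)-f(h)\bigr)\Bigr|\le16\Lambda\delta.$$

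**All scales.** Let $f_1$ be $1$-Lipschitz. After subtracting a constant, we may assume $\|f_1\|_\infty\le1$. Define $f_{l+1}=f_l-Q_lf_l$. By induction, for $1\le l\le L+1$,
$$\operatorname{Lip}(f_l)\le(17\Lambda)^{l-1},\qquad\|f_l\|_\infty\le(17\Lambda)^{l-1}/k_{l-1}.$$
Let $\nu=\mu-\mu'$. By (b), the function $Q_lf_l$ differs from $\sum_jf_l(j)g_{l,j}$ by at most $\beta_l\|f_l\|_\infty$ at every point of $H$. Thus
$$|\nu[Q_lf_l]|\le\|f_l\|_\infty\Bigl(2\beta_l+\sum_j|\nu[g_{l,j}]|\Bigr).$$
Also $|\nu[f_{L+1}]|\le2\|f_{L+1}\|_\infty$. Since $f_1=\sum_{l\le L}Q_lf_l+f_{L+1}$, the quantity $|\nu[f_1]|$ is at most the bound in the lemma. Kantorovich duality completes the proof. ∎

### B.4 Proof of Theorem 4.7

If $b<2$, then $T$ is bounded in terms of $d$ and $\gamma$, and the claim follows from $W\le1$. Otherwise put $k=k_L$. Then
$$2^{-L}T^{1/(3d)}\le k\le T^{1/(3d)},\qquad b\le k^\gamma,\qquad1/n\le\beta_l\le1/2.$$

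Condition on $Z$, which fixes the polynomials $g_{l,j}$. By Lemma 3.1 and Lemma 4.5(d),
$$\mathbb EF(\pi_Z)\le\frac{C_{d,\gamma}}{\sqrt T}\sum_{l=1}^L\frac{k_l^{3d/2+\gamma}}{k_{l-1}}\sqrt{\frac k{k_{l-1}}}=\frac{C_{d,\gamma}\,b^{3/2}\sqrt k}{\sqrt T}\sum_{l=1}^Lk_l^{3(d-1)/2+\gamma}\le C_{d,\gamma}\,k^{5\gamma/2-1}.$$
The last step uses $k_l\le k$ and $k^{3d/2}\le\sqrt T$.

Since $F(\hat\mu)\le F(\pi_Z)$, Lemma 4.6 and the triangle inequality give
$$\mathbb E\,W_n(\hat\mu,\pi_Z)\le(17\Lambda)^L\Bigl(\frac{2L+2}k+2\,\mathbb EF(\pi_Z)\Bigr)\le C_{d,\gamma}T^{-1/(3d)+\gamma}.$$
Here we used $k^{5\gamma/2}\le T^{5\gamma/6}$ and $(17\Lambda)^L\le C_{d,\gamma}T^{\gamma/6}$.

An optimal coupling of $\hat\mu$ and $\pi_Z$ lifts to a coupling of $\hat\pi$ and $\pi$, by drawing $h\sim\pi$ conditionally on its labeling of $Z$. Therefore
$$W(\hat\pi,\pi)\le W_n(\hat\mu,\pi_Z)+\sup_{h,h'}|\rho(h,h')-\rho_n(h,h')|.$$
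By (F1), the last term has expectation at most $C_d\sqrt{\ln n/n}\le C_dT^{-1/3}$. ∎

## Appendix C. Proof of Theorem 4.8

We may assume $T\ge d+1$. We may also assume $m\le T$, since we can discard examples and $r_d(T,T)\le2T^{-1/\max(d,2)}$. Put $r=K\ln T/m$, where $K$ is a sufficiently large constant depending on $d$. If $r\ge1$, then $m\le K\ln T$, and Theorem 4.7 with $\gamma/2$ proves the claim. So assume $r<1$.

**Assigning tasks to balls.** Let $h^1,\dots,h^J$ be a maximal $r$-separated subset of $\mathcal C$, and let $B_j=B(h^j,2r)$. By (F3), $J\le C_dr^{-d}$. We give each task an index $Y\in\{0,\dots,J\}$ as follows.

1. If two concepts at distance more than $r$ agree on the first $\lfloor m/2\rfloor$ points, set $Y=0$ and stop.
2. Choose a concept consistent with these first examples, and let $h^j$ be a nearest center. The concept of the task then lies in $B_j$.
3. Accept each remaining point $x$ independently with probability $a_j(x)$, where $a_j=1$ on $\mathrm{DIS}(B_j)$ and $a_j=r$ elsewhere.
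4. If fewer than $d$ points are accepted, set $Y=0$. Otherwise set $Y=j$ and keep the first $d$ accepted examples.

The acceptance probability $u_j=D[a_j]$ lies in $[r,3\theta r]$. By (F4) and a Chernoff bound, $\mathbb P(Y=0)\le2/T$ when $K$ is large enough.

Let $\pi_j$ be the law of the concept given $Y=j$. For $j\ge1$ it is supported on $B_j$. Given $Y=j$, the kept points are independent of the concept and are i.i.d. from the distribution $D_j$ with density $a_j/u_j$ with respect to $D$. For $h,h'\in B_j$ we have $\rho(h,h')=u_jD_j(h\ne h')$.

**Error within the balls.** Let $T_j$ be the number of tasks with index $j$. For $j\ge1$ with $T_j\ge1$, run Algorithm 1 on these tasks with the class $B_j$ and the parameter $\gamma/2$, and call the result $\hat\pi_j$. Choose $\hat\pi_0$ arbitrarily. Put
$$\hat\pi=\sum_j\frac{T_j}T\hat\pi_j,\qquad\tilde\pi=\sum_j\frac{T_j}T\pi_j.$$
Condition on all the indices. Convexity of $W$, Theorem 4.7 and Jensen's inequality give
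$$\mathbb E\,W(\hat\pi,\tilde\pi)\le\frac{T_0}T+C_{d,\gamma}\,\theta r\,T^{\gamma/2}\sum_{j\ge1}\frac{T_j^{1-1/(3d)}}T\le\frac{T_0}T+C_{d,\gamma}\,\theta r\,T^{\gamma/2}\Bigl(\frac JT\Bigr)^{1/(3d)}.$$
Since $rJ^{1/(3d)}\le C_dr^{2/3}$ and $\mathbb ET_0\le2$, the unconditional expectation is at most $C_{d,\gamma}\theta T^\gamma r_d(m,T)$.

**Error in the weights.** Let $\pi^{\rm emp}$ be the empirical distribution of the $T$ unobserved concepts. Its conditional mean given the indices is $\tilde\pi$. By convexity, $\mathbb EW(\tilde\pi,\pi)\le\mathbb EW(\pi^{\rm emp},\pi)$. In a space of diameter at most one with covering numbers $N(s)$, the bound of [4] gives
$$\mathbb EW(\pi^{\rm emp},\pi)\le C\Bigl(\epsilon+T^{-1/2}\int_\epsilon^1\sqrt{N(s)}\,ds\Bigr)$$
for every $\epsilon\in(0,1)$, where $C$ is absolute. By (F3), $N(s)\le C_ds^{-d}$. Taking $\epsilon=T^{-1/\max(d,2)}$ bounds the right side by $C_dT^{-1/\max(d,2)}\ln T$. The triangle inequality completes the proof. ∎

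## Appendix D. Proofs for the Lower Bound

### D.1 Proof of Lemma 5.1

Flipping $\sigma_z$ changes the density by $\pm\psi_z$, and every density is at least $1/2$. The KL divergence is at most the $\chi^2$ divergence. By data processing, $\chi_z\le2\int\psi_z^2=2k^{-d}$.

For the other bound, give the learner $m$ independent uniform examples on each of the $d$ lines. The original task can be simulated from these. The points cut line $i$ into a family $\mathcal I_i$ of $m+1$ intervals. The labels reveal exactly which product of intervals contains $u$. Therefore
$$\chi_z\le2\,\mathbb E\prod_{i=1}^d\sum_{I\in\mathcal I_i}\frac{(\int_I\psi_{z_i})^2}{|I|}.$$
The lines are independent, so
$$\sum_z\chi_z\le2\Bigl(\mathbb E\sum_{I\in\mathcal I_1}\sum_{s=1}^k\frac{(\int_I\psi_s)^2}{|I|}\Bigr)^d.$$
For a given $I$, at most two of the integrals $\int_I\psi_s$ are nonzero. Each has absolute value at most $\min\{|I|,1/k\}$. Each of the $m+1$ interval lengths has density $m(1-t)^{m-1}\le m$. So the expectation in parentheses is at most
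$$2(m+1)m\int_0^1\min\Bigl\{t,\frac1{k^2t}\Bigr\}dt\le\frac{4m^2\ln(ek)}{k^2}.$$
Dividing the resulting bound on $\sum_z\chi_z$ by $k^d$ proves the lemma. ∎

### D.2 Proof of Theorem 5.2

**Reduction to estimating signs.** Let $\delta(u)=\min_i\operatorname{dist}(u_i,\frac1{2k}\mathbb Z)$ and $f_z=\delta\,\psi_z$. The function $\delta$ is $1$-Lipschitz in $\ell_1$, and it vanishes wherever some $\psi_z$ jumps. So for any signs $\tau_z$, the function $\sum_z\tau_zf_z$ is $1$-Lipschitz in $\ell_1$, and hence $d$-Lipschitz in $\rho$.

By symmetry $\int f_z=0$. The mean of $\delta$ on each grid cube is $1/(4k(d+1))$. Thus $\pi_\sigma[f_z]=\sigma_z\alpha$, where $\alpha=k^{-d}/(8k(d+1))$. Let $\hat\sigma_z$ be the sign of $\hat\pi[f_z]$, with ties broken arbitrarily. Then
$$d\cdot W(\hat\pi,\pi_\sigma)\ge\sum_z\bigl|\hat\pi[f_z]-\sigma_z\alpha\bigr|\ge\alpha\cdot\#\{z:\hat\sigma_z\ne\sigma_z\}.$$

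Draw $\sigma$ uniformly. By Pinsker's inequality, $\mathbb P(\hat\sigma_z\ne\sigma_z)\ge\frac12\bigl(1-\sqrt{T\chi_z/2}\bigr)$. Suppose that
$$k^{-d}\sum_z\chi_z\le\frac1{2T}. \tag{7}$$
By Jensen's inequality, the expected number of wrong signs is then at least $k^d/4$. Hence (7) implies
$$\sup_\pi\mathbb EW(\hat\pi,\pi)\ge\frac1{32\,d(d+1)\,k}. \tag{8}$$

**Choice of $k$.** Let $\ell=\ln(eTm)$ and $k=\lceil5\,m^{2/3}T^{1/(3d)}\ell^{1/3}\rceil$. Then $\ln(ek)\le4\ell$, so $4m^2\ln(ek)/k^3\le T^{-1/d}/4$. Lemma 5.1 gives (7), and (8) gives the lower bound $c_d\,m^{-2/3}T^{-1/(3d)}\ell^{-1/3}$.

The choice $k=\lceil(4T)^{1/d}\rceil$ also satisfies (7), and gives the lower bound $c_dT^{-1/d}$.

Finally, the concepts with $u=(0,\dots,0)$ and $u=(1,\dots,1)$ are at distance one. Estimating a prior on these two is at least as hard as estimating the bias of a coin from $T$ tosses. This gives the lower bound $cT^{-1/2}$ for an absolute constant $c>0$.

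The last two bounds account for the term $T^{-1/\max(d,2)}$. If $m>T$, this is the larger term of $r_d(m,T)$. If $m\le T$, then $\ell\le2\ln(eT)$, and the first bound accounts for the other term. ∎
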